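# How Far Local Rank Tests Can Be Improved: The Exact Boundary for Locating Monotone Trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dümbgen's (2002) local rank tests report intervals of increase, with a simultaneous guarantee that holds for arbitrary independent observations with continuous distributions. We determine the exact minimax constant for finding short trends in the model $Y_i=f(x_i)+E_i$, over all procedures with this guarantee. We assume that the errors have a common positive and sufficiently regular density, that a trend covers $o(n)$ but polynomially many observations, and that the local oscillation of $f$ is at most a constant multiple of the trend size.

Let $I$ be the Fisher information and $I_*$ the squared norm of the isotonic projection of the score. The effective information equals $I$ if $I_*\ge I/2$, and $4I_*(1-I_*/I)$ otherwise. One rank procedure attains it without knowing the error density or the length of the trends. Procedures that judge each interval by its own data reach only $I_*$. In this setting the best of them can therefore be improved exactly when the density is not log-concave. The gain in information is always less than a factor of four, and can be arbitrarily close to four.

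**Keywords and phrases.** antitonic information, detection boundary, familywise error, linear rank statistic, multiscale testing, phase transition, stochastic order

## 1 Introduction

Consider independent responses $Y_1,\dots,Y_n$ at design points $x_1<\dots<x_n$, with continuous distribution functions $G_1,\dots,G_n$. A *window* of length $d$ is a set $J=\{j+1,\dots,j+d\}\subset\{1,\dots,n\}$. We call $J$ *null* if the responses are stochastically non-increasing along it, that is, $G_i\le G_{i'}$ pointwise for all $i<i'$ in $J$.

A *procedure* is a measurable rule that turns the data into a family $\mathcal D$ of windows. It *finds* $J$ if some member of $\mathcal D$ is a subset of $J$. For a fixed $\alpha\in(0,1)$, the procedure is *valid* if
$$
\mathbb P\{\mathcal D\text{ contains a null window}\}\le\alpha\quad\text{for all continuous }G_1,\dots,G_n. \tag{1.1}
$$
Dümbgen (2002, Theorem 1.1) showed that a multiscale combination of linear rank statistics with monotone scores is valid, and he used it to locate local extrema. We ask how much more power is compatible with (1.1).

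Power will be measured in the regression model
$$
Y_i=f(x_i)+E_i, \tag{1.2}
$$
where the $E_i$ are independent with distribution function $G$ and density $g>0$. We assume that $\log g$ is locally absolutely continuous and that, for some $\epsilon_o>0$ and some measurable function $M$,
$$
|\log g(y+z)-\log g(y)|\le |z|M(y)\ \text{ for }|z|\le\epsilon_o,\qquad \int e^{\epsilon_oM}\,dG<\infty. \tag{1.3}
$$
This covers logistic, Laplace and Student distributions, as well as finite normal mixtures.

Let $\psi:=-g'/g$, and let $\psi_*$ be the projection of $\psi$ onto the cone of non-decreasing functions in $L^2(G)$. Put $I:=\int\psi^2\,dG$ and $I_*:=\int\psi_*^2\,dG$. Our answer involves the quantity
$$
I^\sharp:=\begin{cases} I&\text{if } I_*\ge I/2,\\[2pt] 4I_*(1-I_*/I)&\text{if } I_*\le I/2.\end{cases}
$$

To describe the alternatives, fix a continuous, strictly increasing function $\beta$ on $[0,1]$ with $\int_0^1\beta=0$ and $\int_0^1\beta^2=1$. We say that $f$ has a *$\delta$-trend* on $\{j+1,\dots,j+d\}$ if
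$$
f(x_{j+i})-\delta\,\beta\Big(\frac{i}{d+1}\Big)\quad\text{is non-decreasing in } i\in\{1,\dots,d\}.
$$
For linear $\beta$ and equidistant design points, this is a lower bound on the slope of $f$. We also fix a constant $K\ge\beta(1)-\beta(0)$ and require that
$$
|f(x_i)-f(x_{i'})|\le K\delta\quad\text{whenever } |i-i'|<d. \tag{1.4}
$$
The minimal power of a procedure is
$$
\Pi_n(\mathcal D):=\inf\ \mathbb P_f\{\mathcal D\text{ finds every }J\in\mathcal T\}.
$$
The infimum runs over all $f$ satisfying (1.4) and all sets $\mathcal T$ of at most $k$ windows of length $d$ on which $f$ has a $\delta$-trend. The numbers $d$, $k\ge1$ and $\delta$ depend on $n$ in such a way that
$$
\frac nd\to\infty,\qquad \liminf_{n\to\infty}\frac{\log d}{\log n}>0,\qquad \frac{\log k}{\log(n/d)}\to\rho,\qquad \delta=s\Big(\frac{2\log(n/d)}{d}\Big)^{1/2}, \tag{1.5}
$$
with constants $\rho\in[0,1)$ and $s>0$. A single trend corresponds to $k=1$ and $\rho=0$.

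**Theorem 1.1** *Assume (1.3) and (1.5).*

*(a) If $s^2I^\sharp<(1+\sqrt\rho)^2$, then $\limsup_n\Pi_n(\mathcal D_n)\le\alpha$ for every sequence of valid procedures $\mathcal D_n$. These need not be based on ranks, and they may depend on $G,d,k,\delta$ and $K$.*

*(b) There are procedures $\mathcal D_n^\sharp$, valid for every $n$, such that $\Pi_n(\mathcal D_n^\sharp)\to1$ whenever $s^2I^\sharp>(1+\sqrt\rho)^2$. They use only ranks within windows and depend only on $n$, $\alpha$ and $\beta$.*

Thus the full Fisher information is compatible with (1.1) if and only if $I_*\ge I/2$. For procedures that decide on each window from the data in that window, as Dümbgen's does, the corresponding quantity is $I_*$; see Theorem 2.1. The gain from $I_*$ to $I^\sharp$ is obtained by letting each window veto the conclusions drawn in other windows.

Exact constants for multiscale tests of monotonicity were obtained by Dümbgen and Spokoiny (2001) in Gaussian white noise and by Dümbgen and Walther (2008) for densities. Our notion of power is adapted from the latter paper. For testing $f=0$ under symmetric errors, Rohde (2008) proved a lower bound in terms of $I$, and an upper bound for local signed rank tests with $12(\int g^2)^2$ in place of $I$. Arias-Castro et al. (2018) compare rank scans with an oracle scan. None of these lower bounds accounts for the guarantee (1.1).

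The quantity $I_*$ is the antitonic information of Feng et al. (2024), who identified it as the efficiency bound for convex $M$-estimators. The factor $(1+\sqrt\rho)^2$ is familiar from exact support recovery; see Genovese et al. (2012). To our knowledge, the quantity $I^\sharp$ and the transition at $I_*=I/2$ are new.

Section 2 treats local procedures and explains the formula for $I^\sharp$. Section 3 constructs $\mathcal D_n^\sharp$, and Section 4 gives examples. Section 5 collects inequalities for multiple tests and rank statistics. The proofs are in Section 6.

**Remark on scope.** Part (a) uses (1.1) in full, including nearly degenerate $G_i$ outside the null windows. It also uses the fact that (1.4) allows $f$ to jump. The construction in part (b) involves cutoffs whose existence we prove but whose values we do not compute. It establishes sharpness and is not a recommendation for moderate $n$. Increases and decreases can be reported jointly by applying it to $Y$ and $-Y$ at level $\alpha/2$, which leaves the boundary unchanged.

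## 2 Local procedures

Call a procedure *local* if, for each window $J$, the event $\{J\in\mathcal D\}$ depends on the data only through $(Y_i)_{i\in J}$. Dümbgen's procedure is local for every choice of its score functions and normalizing constants. The following result serves as our benchmark.

**Theorem 2.1** *Both parts of Theorem 1.1 remain true if "valid" is replaced with "valid and local" and $I^\sharp$ is replaced with $I_*$.*

Under (1.3–1.5), giving up locality therefore divides the critical value of $\delta^2$ by exactly
$$
\frac{I^\sharp}{I_*}=\begin{cases} I/I_*&\text{if } I_*\ge I/2,\\ 4(1-I_*/I)&\text{if } I_*\le I/2.\end{cases}
$$
This ratio lies in $[1,4)$. It equals one if and only if $\psi=\psi_*$, that is, if and only if $g$ is log-concave.

We record some elementary facts, writing $\|\cdot\|$ for the norm of $L^2(G)$. By (1.3), $I$ is finite and $g'$ is integrable. Hence $g$ is bounded, $\int\psi\,dG=0$, and $\int_y^\infty\psi\,dG=g(y)>0$. The last identity shows that $I_*>0$.

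The residual $\psi_o:=\psi-\psi_*$ is orthogonal to $\psi_*$ and has a non-positive inner product with every non-decreasing function in $L^2(G)$. Equivalently,
$$
\int\psi_o\psi_*\,dG=0,\qquad\int\psi_o\,dG=0,\qquad\int_{-\infty}^y\psi_o\,dG\ge0\ \text{ for all }y. \tag{2.1}
$$
These properties characterize $\psi_*$ among non-decreasing functions. Minimizing a quadratic function gives
$$
I^\sharp=\min_{0\le t\le1}\big\{(1+t)^2I_*+(1-t)^2(I-I_*)\big\}, \tag{2.2}
$$
with minimizer $t=(1-2I_*/I)_+$.

Here is an informal reading of (2.2). A trend perturbs $G$ in the direction $\psi$. By (2.1), perturbations along the ray $\{\lambda\psi_o:\lambda\ge0\}$ produce null windows. For a local procedure, the relevant quantity is the distance $\sqrt{I_*}$ from $\psi$ to this ray.

To mislead a general procedure, some null windows must look like the trend. In addition, all null windows must pass for ordinary windows of model (1.2), whose directions are multiples of $\psi$. The two distances add up. The relevant quantity is then the length of the shortest path from $\psi$ to the ray and back to the line through $\psi$. Reflecting $\psi$ to $\psi_o-\psi_*$ shows that this length is $\sqrt{I^\sharp}$.

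## 3 Rank tests with a veto

For $d\ge2$ let
$$
b_i:=d^{-1/2}\Big(\beta\Big(\frac i{d+1}\Big)-\frac1d\sum_{i'=1}^d\beta\Big(\frac{i'}{d+1}\Big)\Big),\qquad 1\le i\le d.
$$
These weights are increasing and sum to zero. Moreover, $\max_i|b_i|=O(d^{-1/2})$ and $\sum_ib_i^2\to1$. For a window $J=\{j+1,\dots,j+d\}$ and a polynomial $p$, define
$$
T_J(p):=\sum_{i=1}^db_i\,p\Big(\frac{R_J(i)}{d+1}\Big),
$$
where $R_J(i)$ is the rank of $Y_{j+i}$ within $J$. We write $L:=\log(n/d)$ and $\ell:=(2L)^{1/2}$.

Let $\kappa(\theta):=1$ for $0\le\theta\le\pi/4$ and $\kappa(\theta):=\sin2\theta$ for $\pi/4\le\theta<\pi/2$. A *template* is a tuple $\tau=(v,w,\theta,a,c,\eta)$ with the following properties.

1. The polynomials $v,w$ have integral zero and are orthonormal in $L^2[0,1]$.
2. The angle $\theta$ lies in $[0,\pi/2)$, and $q:=v\cos\theta+w\sin\theta$ has a positive derivative on $[0,1]$.
3. The numbers $c,\eta\in(0,1)$ and $a>0$ satisfy $a\kappa(\theta)>1+c+2\eta$.

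One should think of $v$ as an approximation to the normalized efficient score, which need not be monotone. Call $J$ a *candidate* if
$$
\operatorname{dist}\Big(\ell^{-1}\big(T_J(v),T_J(w)\big),\,\Gamma\Big)\le c,\qquad\text{where }\Gamma:=[a,\infty)\times\{0\}.
$$
Say that $J$ *vetoes* if $|T_J(w)|>(1+\eta)\ell$. Given a family of disjoint windows of length $d$, the *$\tau$-rule* reports nothing if some window of the family vetoes. Otherwise it reports all candidates.

**Proposition 3.1** *For each template $\tau$ and each $h>0$ there is a number $L_o(\tau,h)>0$ with the following property. Suppose that $L_o(\tau,h)\le L\le h\log d$. Then, for any family of disjoint windows of length $d$ and any continuous $G_1,\dots,G_n$, the $\tau$-rule reports a null window with probability at most $2\exp(-\eta^2L/2)$.*

A null window may be a candidate with probability far above $d/n$. In that case, however, it is much more likely still to veto. This is related to the mirror arguments of Barber and Candès (2015) and Janson and Su (2016), although no exact symmetry is available here. Gains from non-monotone rules under familywise error control were noted by Lehmann et al. (2005) and studied by Rosset et al. (2018).

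It remains to combine templates and scales. We use sparse grids of windows, in the spirit of Walther (2010). The templates form a subset of the separable metric space $L^2[0,1]^2\times\mathbb R^4$. Hence there is a sequence $\tau_1,\tau_2,\dots$ that visits every nonempty open set of templates infinitely often.

For integers $h,\nu\ge1$ put
$$
d_{h\nu}:=h\big\lfloor (n/h)(1+1/h)^{-\nu}\big\rfloor .
$$
For $d=d_{h\nu}\ge2$ and $0\le i<h$, let $\mathcal J_{h\nu i}$ consist of all windows $\{j+1,\dots,j+d\}$ with $j\equiv id/h$ modulo $d$. The windows in each such family are disjoint. Let $\eta_h$ be the last component of $\tau_h$, and choose $\nu_h$ so large that
$$
\nu_h\log(1+1/h)\ge L_o(\tau_h,h),\qquad 2h\sum_{\nu\ge\nu_h}(1+1/h)^{-\nu\eta_h^2/2}\le2^{-h}\alpha .
$$

Apply the $\tau_h$-rule separately to each family $\mathcal J_{h\nu i}$ with $\nu\ge\nu_h$, $d_{h\nu}\ge2$ and $\log(n/d_{h\nu})\le h\log d_{h\nu}$. For each $n$ there are finitely many such families. We define $\mathcal D_n^\sharp$ as the set of all reported windows. Since $n/d_{h\nu}\ge(1+1/h)^\nu$, Proposition 3.1 and a union bound show that $\mathcal D_n^\sharp$ is valid for every $n$.

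## 4 Examples

**Cauchy errors.** Here $I=1/2$, and $I_*/I\approx0.878$ according to Feng et al. (2024). Thus $I_*<I^\sharp=I$. Full efficiency is compatible with (1.1), but no valid local procedure achieves it.

**Normal mixtures.** Let $G$ be an equally weighted mixture of $m\ge2$ normal distributions with unit variance, and let the distances between their means tend to infinity. Then
$$
\psi(G^{-1}(u))\to\Phi^{-1}(mu-\lfloor mu\rfloor)
$$
almost everywhere, where $\Phi$ is the standard normal distribution function. The convergence also holds in $L^2[0,1]$, because the limit has norm one and $I\le1$ by convexity of the Fisher information.

By (2.1), the isotonic projection of the limit vanishes on $[1/(2m),1-1/(2m)]$ and agrees with the limit elsewhere. Consequently,
$$
I\to1,\qquad I_*\to1/m,\qquad I^\sharp\to4(m-1)/m^2 .
$$
For three components, the limiting efficiency is $1/3$ for the best valid local procedure and $8/9$ for the best valid procedure.

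**Every ratio occurs.** Let $0<\lambda<1$. Take a continuous, piecewise linear function $F$ on $[0,1]$ with slopes $\pm1$, such that $F(u)=\min(u,1-u)$ outside $[\lambda/2,1-\lambda/2]$ and $0<F\le\lambda/2$ inside. Define $G$ by $G^{-1}(u):=\int_{1/2}^udx/F(x)$.

Then $\psi=-F'\circ G$ takes the values $\pm1$, so (1.3) holds and $I=1$. By (2.1), $\psi_*=-\hat F'\circ G$ with $\hat F(u):=\min(u,\lambda/2,1-u)$. Hence $I_*=\lambda$. Together with the log-concave case, this shows that $I^\sharp/I_*$ takes every value in $[1,4)$.

**Flanks of an extremum.** Let $x_i=i/n$, and consider trends of the shape $\lambda(x-x_o)^\gamma$ to the right of a design point $x_o$, with $\lambda,\gamma>0$. This corresponds to $\beta(u)$ proportional to $u^\gamma-1/(\gamma+1)$. For one such trend, in the worst-case sense of Theorem 1.1, the critical length is
$$
\frac dn\sim\Big(\frac{2(\gamma+1)^2}{\gamma^2\lambda^2I^\sharp}\cdot\frac{\log n}{n}\Big)^{1/(2\gamma+1)} .
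$$
Its order is the one that Dümbgen (2002, Theorem 3.1) obtained as an upper bound for a fixed function $f$.

## 5 Auxiliary results

The first two inequalities concern multiple tests and hold in finite samples. For a finite signed measure $\mu$, let $\|\mu\|_+$ be the mass of its positive part.

Consider blocks $X_1,\dots,X_N\in\mathbb R^d$ and tests $\varphi_1,\dots,\varphi_N$ with values in $\{0,1\}$. Each test may depend on all blocks and on an additional independent random element with a fixed distribution. For distributions $P,B$ on $\mathbb R^d$, let $\mathbb E_j$ denote expectation when the blocks are independent, $X_j\sim P$, and all other blocks have distribution $B$. Put
$$
\operatorname{Av}(\varphi;P,B):=\frac1N\sum_{j=1}^N\mathbb E_j\varphi_j .
$$

**Proposition 5.1** *Let $(A_j,X_j)$, $1\le j\le N$, be independent pairs with $A_j\in\{0,1\}$ and $X_j\sim B$. Suppose that $\mathbb P\{A_j=1,X_j\in\cdot\}=(m/N)Q$ for a distribution $Q$ and a number $m\in(0,N]$. Then, for every distribution $P$ and every $r>0$,*
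$$
\operatorname{Av}(\varphi;P,B)\le\mathbb P\{A_j=\varphi_j=1\text{ for some }j\}+r^{-1/2}+\|P-(m/r)Q\|_+ .
$$

**Proposition 5.2** *Let $X_1,\dots,X_N$ be the data in disjoint windows $J_1,\dots,J_N$ of length $d$, and let any remaining observations be independent with density $g$. Let $\varphi_j$ indicate that a given valid procedure finds $J_j$. Suppose that $B$ has a Lebesgue density and that $Q$ is a product of continuous distributions under which a window is null. Then, for all $P$, all $m\in(0,N]$ and all $r>0$,*
$$
\operatorname{Av}(\varphi;P,B)\le\alpha+r^{-1/2}+\|P-(m/r)Q\|_++\|mQ-NB\|_+ .
$$

Next we bound the last two terms. Call a family $(P_z)$ of distributions on $\mathbb R$, indexed by $z$ near zero, *regular with score $\chi$* if $l_z:=\log(dP_z/dG)$ has two properties. First, $l_z/z\to\chi$ almost everywhere as $z\to0$. Second, $|l_z|\le|z|\tilde M$ for a function $\tilde M$ with $\int e^{\epsilon\tilde M}dG<\infty$ for some $\epsilon>0$. The *window law* of the family is
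$$
\bigotimes_{i=1}^dP_{z_i},\qquad z_i:=\delta\beta\big(i/(d+1)\big).
$$

By (1.3), the family $G(\cdot-tz)$ is regular with score $t\psi$. If $\chi$ is bounded and $\int\chi\,dG=0$, then $(1+z\chi)\,dG$ is regular with score $\chi$. A fixed convex combination of two regular families is regular, and its score is the same combination of their scores.

**Proposition 5.3** *Assume (1.5), and let $N:=\lfloor n/d\rfloor$. Let $P,Q$ be the window laws of regular families with scores $\chi,\chi'$, and put $u:=s\|\chi-\chi'\|$. Then, for any constant $c>0$,*
$$
\|P-N^cQ\|_+\to0\quad\text{if }u<\sqrt c,\qquad\qquad\|N^cP-NQ\|_+\to0\quad\text{if }u+\sqrt c<1 .
$$

The second condition also appears in the detection of very sparse normal mixtures; see Donoho and Jin (2004).

The remaining results concern a single window, labelled $\{1,\dots,d\}$, with arbitrary continuous $G_1,\dots,G_d$. We drop the index $J$ and put
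$$
H:=\frac1d\sum_iG_i,\qquad\mu(p):=\sum_ib_i\int p(H)\,dG_i,\qquad\omega:=\frac1{d^2}\sum_{i,j}\int|G_i-G_j|\,dH .
$$

**Proposition 5.4** *Let $p$ be a vector of one or two polynomials that have integral zero and are orthonormal in $L^2[0,1]$. Consider any sequence of windows and distributions with $L\to\infty$ and $L=O(\log d)$. Let $Z:=(T(p)-\mu(p))/\ell$.*

*(a) There is a constant $C$, depending only on $p$ and $\beta$, such that $\limsup L^{-1}\log\mathbb P\{|Z|\ge x\}\le-x^2/C$ for every $x>0$.*

*(b) Suppose that $\omega\to0$, and let $z_n\to z$ be nonrandom. Then, for nonempty closed sets $F$ and nonempty open sets $U$,*
$$
\begin{aligned}
\limsup L^{-1}\log\mathbb P\{z_n+Z\in F\}&\le-\operatorname{dist}(z,F)^2,\\
\liminf L^{-1}\log\mathbb P\{z_n+Z\in U\}&\ge-\operatorname{dist}(z,U)^2 .
\end{aligned}
$$

**Proposition 5.5** *(a) Let $q$ be a polynomial with $q'>0$ on $[0,1]$. For every null window, $\mu(q)\le0$. Along any sequence of null windows with $d\to\infty$ and $\mu(q)=o(d^{1/2})$, one has $\omega\to0$.*

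*(b) Let $G_i=G(\cdot-f_i)$, where $G$ satisfies (1.3) and $\max_{i,j}|f_i-f_j|\le\Delta$. Then $\omega\le\Delta\sup g$, and for every polynomial $p$,*
$$
\Big|\mu(p)-\Lambda(p)\sum_ib_if_i\Big|\le Cd^{1/2}\Delta^2,\qquad\text{where }\Lambda(p):=\int p(G)\,\psi\,dG .
$$
*The constant $C$ depends only on $p$, $\beta$ and $G$.*

## 6 Proofs

**Proof of Theorem 1.1 (a).** Let $N:=\lfloor n/d\rfloor$ and $J_j:=\{(j-1)d+1,\dots,jd\}$ for $1\le j\le N$. Let $\varphi_j$ indicate that $\mathcal D_n$ finds $J_j$. Set $f=0$ at the remaining design points.

With $t$ the minimizer in (2.2), let $P$ and $B$ be the window laws of $G(\cdot-z)$ and $G(\cdot-tz)$, respectively. Any assignment of $P$ or $B$ to the windows gives model (1.2) with $\delta\beta(0)\le f\le\delta\beta(1)$. Thus (1.4) holds, and $f$ has a $\delta$-trend on each window with law $P$.

*Step 1: a null law.* For $\chi=2t\psi_o/(1+t)$ we have
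$$
\psi-\chi=\psi_*+\frac{1-t}{1+t}\psi_o,\qquad\chi-t\psi=t\Big(-\psi_*+\frac{1-t}{1+t}\psi_o\Big).
$$
By orthogonality and (2.2), these functions have norms $\sqrt{I^\sharp}/(1+t)$ and $t\sqrt{I^\sharp}/(1+t)$. Put $u_1:=s\|\psi-\chi\|$ and $u_2:=s\|\chi-t\psi\|$. Since $u_2\le u_1$ and $\rho<1$, our hypothesis gives
$$
u_1+u_2<1+\sqrt\rho,\qquad u_2<1. \tag{6.1}
$$

Now replace $\chi$ with its conditional expectation under $G$, given a partition of $\mathbb R$ into finitely many intervals of equal probability. If the partition is fine enough, (6.1) persists. The new $\chi$ is bounded and has mean zero. Moreover, $\int_{-\infty}^y\chi\,dG\ge0$ for all $y$. Indeed, this holds at the partition points by (2.1), and between them the integral is affine in $G(y)$.

Let $Q$ be the window law of $(1+z\chi)\,dG$. The distribution functions of this family are non-decreasing in $z$, and $z_1<\dots<z_d$. Hence a window with law $Q$ is null.

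*Step 2: an intermediate law.* If $\rho=0$, put $\lambda:=0$. Otherwise, (6.1) allows us to choose $\lambda\in[0,1]$ with $u_1+u_2-1<\lambda u_1<\sqrt\rho$. In both cases,
$$
(1-\lambda)u_1+u_2<1 .
$$
Let $P'$ be the window law of the mixture of $G(\cdot-z)$ and $(1+z\chi)\,dG$ with weights $1-\lambda$ and $\lambda$. Its score is $(1-\lambda)\psi+\lambda\chi$.

Choose constants with $(1-\lambda)^2u_1^2<c_1<c_2<(1-u_2)^2$. By Proposition 5.3,
$$
\|P'-N^{c_1}Q\|_+\to0,\qquad\|N^{c_2}Q-NB\|_+\to0 .
$$
Apply Proposition 5.2 with $m=N^{c_2}/2$ and $r=mN^{-c_1}\to\infty$. For any distributions $\bar B\ge B/2$ with Lebesgue densities, it yields
$$
\operatorname{Av}(\varphi;P',\bar B)\le\alpha+o(1). \tag{6.2}
$$

*Step 3: conclusion.* If $\rho=0$, then $P'=P$ and $\Pi_n(\mathcal D_n)\le\operatorname{Av}(\varphi;P,B)$, so we are done.

Let $\rho>0$, and choose $\lambda^2u_1^2<c_3<c_4<\rho$. Draw independent Bernoulli variables $A_j$ with mean $N^{c_4-1}$. Give $J_j$ the law $P$ if $A_j=1$ and the law $B$ otherwise. The resulting marginal law $\bar B$ of a block satisfies $\bar B\ge B/2$ eventually. By Markov's inequality, $\mathbb P\{\sum_jA_j>k\}\le N^{c_4}/k\to0$. Therefore
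$$
\mathbb P\{A_j=1\text{ and }\varphi_j=0\text{ for some }j\}\le1-\Pi_n(\mathcal D_n)+o(1).
$$
Apply Proposition 5.1 to the tests $1-\varphi_j$, with $(P',P,\bar B)$ in place of $(P,Q,B)$, $m=N^{c_4}$ and $r=N^{c_4-c_3}$. Since $\|P'-N^{c_3}P\|_+\to0$ by Proposition 5.3, we obtain
$$
1-\operatorname{Av}(\varphi;P',\bar B)\le1-\Pi_n(\mathcal D_n)+o(1).
$$
Together with (6.2), this proves the assertion. $\square$

**Proof of Proposition 3.1.** We start with a geometric inequality. If $z=(x,y)$ satisfies $x\cos\theta+y\sin\theta\le0$, then
$$
\operatorname{dist}(z,\Gamma)\ge a\kappa(\theta)-|y| . \tag{6.3}
$$
To see this, note that $x\le|y|\tan\theta$ and $\operatorname{dist}(z,\Gamma)^2=(a-x)_+^2+y^2$. For $\theta\le\pi/4$, the distance is at least $a-x\ge a-|y|$. For $\theta>\pi/4$, the Cauchy–Schwarz inequality bounds it below by
$$
(a-x)\sin2\theta-|y|\cos2\theta\ \ge\ a\sin2\theta-|y|(2\sin^2\theta+\cos2\theta)\ =\ a\sin2\theta-|y| .
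$$

For a null window $J$, let $\pi_J$ be the probability that it is a candidate, and let $\pi_J'$ be the probability that it vetoes. We claim that, if $L\le h\log d$ and $L$ is sufficiently large, then
$$
\pi_J\le e^{-\eta^2L/2}\big(e^{-L}+\pi_J'\big). \tag{6.4}
$$
Otherwise there is a sequence of counterexamples with $L\to\infty$. By Proposition 5.5 (a), the points $z_n:=(\mu(v),\mu(w))/\ell$ lie in the half-plane $x\cos\theta+y\sin\theta\le0$. Passing to a subsequence, we may assume that $|z_n|\to\infty$ or that $z_n$ converges.

In the first case, $\operatorname{dist}(z_n,\Gamma)\to\infty$ because $\cos\theta>0$. Proposition 5.4 (a) then gives $\pi_J\le e^{-2L}$ eventually, so (6.4) holds.

In the second case, let $z_n\to z=(x,y)$. Then $\mu(q)=O(\ell)=o(d^{1/2})$, so $\omega\to0$ by Proposition 5.5 (a). The distance from $z$ to the open veto region is $D':=(1+\eta-|y|)_+$. By (6.3) and the third property of a template, the distance $D$ from $z$ to the closed candidate region satisfies
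$$
D\ge\operatorname{dist}(z,\Gamma)-c\ge\max\big(1+2\eta-|y|,\ |y|-c\big)\ge D'+\eta .
$$
Thus $D^2\ge D'^2+\eta^2$, and Proposition 5.4 (b) gives $\pi_J\le\exp(-\eta^2L+o(L))\,\pi_J'$. Again (6.4) holds eventually. This contradiction proves the claim.

A null window can be reported only if it is a candidate and no other null window of the family vetoes. There are at most $e^L$ windows, and they are independent. With $J,J'$ running over the null windows of the family, the error probability is therefore at most
$$
\sum_J\pi_J\prod_{J'\ne J}(1-\pi_{J'}')\le e^{-\eta^2L/2}\Big(1+\sum_J\pi_J'\prod_{J'\ne J}(1-\pi_{J'}')\Big).
$$
The last sum is the probability that exactly one null window vetoes, so it is at most one. $\square$

**Proof of Theorem 1.1 (b).** Validity was shown in Section 3. Suppose that $s\sqrt{I^\sharp}>1+\sqrt\rho$.

*Step 1: suitable templates.* The functional $\Lambda$ of Proposition 5.5 is the inner product in $L^2[0,1]$ with $\tilde\psi:=\psi\circ G^{-1}$. Choose a polynomial $q$ with integral zero, norm one and $q'>0$ on $[0,1]$ that is close to $\psi_*\circ G^{-1}/\sqrt{I_*}$. To obtain one, take a Bernstein polynomial of a continuous non-decreasing approximation, add a small multiple of the identity, center and normalize.

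Next choose a two-dimensional space of centered polynomials that contains $q$ and a close approximation to $\tilde\psi$. Let $v$ be the normalized projection of $\tilde\psi$ onto this space. Complete it to an orthonormal basis $(v,w)$ with $\int_0^1qw\ge0$. Then
$$
\Lambda(w)=0,\qquad q=v\cos\theta+w\sin\theta,\qquad\cos\theta=\Lambda(q)/\Lambda(v)>0 .
$$
As the approximations improve, $\Lambda(v)^2\to I$ and $\cos^2\theta\to I_*/I$, whence $\Lambda(v)^2\kappa(\theta)^2\to I^\sharp$. We may thus assume that $s\Lambda(v)\kappa(\theta)>1+\sqrt\rho$.

Take $a$ slightly below $s\Lambda(v)$, $c$ slightly above $\sqrt\rho$, and $\eta$ small. This gives a template that satisfies, for some $\epsilon\in(0,1)$,
$$
a<(1-\epsilon)s\Lambda(v),\qquad\zeta:=Ks|\Lambda(w)|<\min(\eta,\,c-\sqrt\rho). \tag{6.5}
$$
For this $\epsilon$, the templates satisfying (6.5) form a nonempty open set. Hence $\tau_h$ satisfies (6.5) for arbitrarily large $h$. From now on $(v,w,\theta,a,c,\eta)$ denotes such a $\tau_h$, where $h>\limsup(\log n/\log d)$ is fixed and large enough for Step 2.

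*Step 2: a suitable scale.* Let $\nu$ be the least integer with $n(1+1/h)^{-\nu}\le d/(1+1/h)$, and put $d':=d_{h\nu}$. Then $\nu\to\infty$ and
$$
d(1+1/h)^{-2}-h\le d'\le d(1+1/h)^{-1}.
$$
Thus $\mathcal D_n^\sharp$ eventually uses the $h$ families $\mathcal J_{h\nu i}$. Below, $b_i$, $L$ and $\ell$ refer to the length $d'$. Note that $\delta d^{1/2}=(s+o(1))\ell$.

Every window $J=\{j+1,\dots,j+d\}$ contains a member $J'=\{j'+1,\dots,j'+d'\}$ of these families with $0\le j'-j<d'/h$. Suppose that $f$ has a $\delta$-trend on $J$. Since the $b_i$ are increasing and sum to zero, Chebyshev's sum inequality gives the first step in
$$
\sum_{i=1}^{d'}b_if(x_{j'+i})\ge\delta\sum_{i=1}^{d'}b_i\,\beta\Big(\frac{j'-j+i}{d+1}\Big)\ge(1-\epsilon)s\ell . \tag{6.6}
$$
The second step holds for large $n$ if $h$ is large enough. Indeed, $\beta$ is uniformly continuous, its argument eventually differs from $i/(d'+1)$ by at most $3/h$, and $\sum_ib_i\beta(i/(d'+1))\sim d'^{1/2}$.

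For every window of length $d'$, condition (1.4) and the Cauchy–Schwarz inequality give
$$
\Big|\sum_{i=1}^{d'}b_if(x_{j'+i})\Big|\le(Ks+o(1))\ell . \tag{6.7}
$$

*Step 3: power.* Apply Proposition 5.5 (b) with $\Delta=K\delta$, noting that $d^{1/2}\delta^2\to0$. Uniformly over $f$ and all windows of length $d'$, we get $\omega\to0$ and, by (6.7), $|\mu(w)|/\ell\le\zeta+o(1)$. For the windows $J'$ inside trends, (6.5) and (6.6) also give $\mu(v)/\ell\ge a$ eventually.

Proposition 5.4 (b) holds along arbitrary sequences, so its bounds on $\mathbb P\{|Z|\ge x\}$ hold uniformly here. The probability of a veto in any of the $h$ families is at most
$$
h\exp\big(L-(1+\eta-\zeta)^2L+o(L)\big)\to0 .
$$
The probability that one of the at most $k$ windows $J'$ fails to be a candidate is at most
$$
\exp\big(\rho L-(c-\zeta)^2L+o(L)\big)\to0 .
$$
Hence $\Pi_n(\mathcal D_n^\sharp)\to1$. $\square$

**Proof of Theorem 2.1.** For the lower bound, use the notation of the proof of Theorem 1.1 (a), with $t=0$. This time let $\chi$ be a step approximation to $\psi_o$, so that $u_1=s\|\psi-\chi\|<1+\sqrt\rho$. Define $Q$, $\lambda$ and $P'$ as before, with $0$ in place of $u_2$, and choose $(1-\lambda)^2u_1^2<c_1<1$.

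Proposition 5.2 with $Q$ in place of $B$, $m=N$ and $r=N^{1-c_1}$ yields $\operatorname{Av}(\varphi;P',Q)\le\alpha+o(1)$. For a local procedure, $\varphi_j$ depends only on $X_j$, so the last argument of $\operatorname{Av}$ is irrelevant. Thus (6.2) holds, and Step 3 of that proof applies unchanged.

For the upper bound, use templates $(q,\eta)$, where $\eta\in(0,1)$ and $q$ is a polynomial with integral zero, norm one and $q'>0$ on $[0,1]$. The associated rule reports each window with $T_J(q)\ge(1+\eta)\ell$.

Along a subsequence of any sequence of null windows as in Proposition 3.1, either $\mu(q)/\ell\to-\infty$, or $\mu(q)/\ell$ has a finite non-positive limit and $\omega\to0$. In both cases Proposition 5.4 bounds the probability of being reported by $\exp(-(1+\eta)^2L+o(L))$. So Proposition 3.1 holds for these rules by a union bound, and the construction of Section 3 gives a valid local procedure.

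If $s\sqrt{I_*}>1+\sqrt\rho$, then for some $\epsilon>0$ the templates with $(1-\epsilon)s\Lambda(q)>1+\eta+\sqrt\rho$ form a nonempty open set. Choose $h$ and the windows $J'$ as in the preceding proof. By (6.6) and Propositions 5.4 (b) and 5.5 (b), the probability of missing some $J'$ is at most
$$
\exp\Big(\rho L-\big((1-\epsilon)s\Lambda(q)-1-\eta\big)^2L+o(L)\Big)\to0 .\qquad\square
$$

**Proof of Proposition 5.1.** Let $\tilde P$ be the minimum of the measures $P$ and $(m/r)Q$. Then $(r/N)\tilde P\le(m/N)Q$. By independent thinning we obtain indicators $A_j'\le A_j$ such that the pairs $(A_j',X_j)$ are independent and
$$
\mathbb P\{A_j'=1,X_j\in\cdot\}=(r/N)\tilde P .
$$
The sum $S:=\sum_jA_j'$ is binomial, with mean and variance at most $r$. Hence $\mathbb E(S/r-1)_+\le r^{-1/2}$. Furthermore,
$$
\frac1r\sum_jA_j'\varphi_j\le1\{A_j=\varphi_j=1\text{ for some }j\}+(S/r-1)_+ .
$$
The expectation of the left-hand side is $\operatorname{Av}(\varphi;P,B)$ with $P$ replaced by the subprobability measure $\tilde P$. It is therefore at least $\operatorname{Av}(\varphi;P,B)-\|P-(m/r)Q\|_+$. $\square$

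**Proof of Proposition 5.2.** Put $\lambda:=m/N$. If $\lambda<1$, the measure $(B-\lambda Q)_+$ has mass at least $1-\lambda$, and we let $R$ be its normalization. If $\lambda=1$, let $R:=B$. In both cases $R$ has a Lebesgue density, and
$$
B':=\lambda Q+(1-\lambda)R\ \le\ \lambda Q+(B-\lambda Q)_+\ =\ B+(\lambda Q-B)_+ .
$$
So the total variation distance between $B'$ and $B$ is at most $\|\lambda Q-B\|_+$. Consequently,
$$
\operatorname{Av}(\varphi;P,B)\le\operatorname{Av}(\varphi;P,B')+\|mQ-NB\|_+ .
$$

Draw independent Bernoulli variables $A_j$ with mean $\lambda$. Give $X_j$ the law $Q$ if $A_j=1$ and the law $R$ otherwise. By Proposition 5.1, it suffices to show that
$$
\mathbb P\{A_j=\varphi_j=1\text{ for some }j\}\le\alpha . \tag{6.8}
$$
This needs an argument, because $R$ need not be a product measure.

Fix a set $\mathcal A\subset\{1,\dots,N\}$. Let the blocks $X_j$, $j\in\mathcal A$, be independent with law $Q$, and fix all other observations at a vector $y$. Denote by $F(y)$ the probability that $\varphi_j=1$ for some $j\in\mathcal A$.

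Subwindows of null windows are null. Applying (1.1) with independent uniform distributions for the coordinates of $y$, we see that the average of $F$ over every axis-parallel cube is at most $\alpha$. By Lebesgue's differentiation theorem, $F\le\alpha$ almost everywhere. Given $\{j:A_j=1\}=\mathcal A$, the vector $y$ has a Lebesgue density, and (6.8) follows. $\square$

**Proof of Proposition 5.3.** Denote the two families by $(P_z)$ and $(Q_z)$, and let $D_z:=\log(dP_z/dQ_z)$. For fixed $\gamma>0$,
$$
\begin{aligned}
\int e^{\gamma D_z}\,dP_z-1&=\int\Big(e^{(1+\gamma)D_z}-1-(1+\gamma)(e^{D_z}-1)\Big)\,dQ_z\\
&=\frac{\gamma(1+\gamma)}2\,\|\chi-\chi'\|^2z^2+o(z^2).
\end{aligned}
$$
The last step is dominated convergence with respect to $G$. A dominating function is $C\tilde M^2e^{\epsilon\tilde M}$, where $\tilde M$ is a common envelope for both families and $\epsilon$ is small.

Since $\max_i|z_i|\to0$ and $\sum_iz_i^2=(2s^2+o(1))\log N$, it follows that
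$$
\int(dP/dQ)^\gamma\,dP=N^{\gamma(1+\gamma)u^2+o(1)} .
$$
By Markov's inequality,
$$
\|P-N^cQ\|_+\le P\{dP/dQ>N^c\}\le N^{-\gamma c+\gamma(1+\gamma)u^2+o(1)} .
$$
If $u^2<c$, this tends to zero for small $\gamma$. Similarly,
$$
\|N^cP-NQ\|_+\le N^{c-\gamma(1-c)+\gamma(1+\gamma)u^2+o(1)} .
$$
If $u+\sqrt c<1$, take $\gamma=\sqrt c/(1-\sqrt c)$. The exponent then tends to $-\sqrt c\,\big(1-u^2/(1-\sqrt c)^2\big)<0$. $\square$

**Proof of Proposition 5.4.** We use the projection method of Hájek (1968). All constants below are uniform in $G_1,\dots,G_d$. Replacing $Y_i$ with $H(Y_i)$ preserves continuity of the distributions, $\mu(p)$, $\omega$ and, almost surely, the ranks. So we may assume that $H(x)=x$ on $[0,1]$.

Put
$$
D_i:=\frac1d\sum_{j\ne i}\big(1\{Y_j\le Y_i\}-G_j(Y_i)\big).
$$
Then $R(i)/(d+1)=Y_i+D_i+O(1/d)$, and Taylor's formula gives
$$
p\Big(\frac{R(i)}{d+1}\Big)=p(Y_i)+p'(Y_i)D_i+O(D_i^2+1/d).
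$$
Fix an integer $m\ge1$. By Hoeffding's inequality, applied conditionally on $Y_i$, the $L^{2m}$-norm of $D_i^2$ is $O(1/d)$. Thus the contribution of the last term to $T(p)$ has $L^{2m}$-norm $O(d^{-1/2})$.

The middle term contributes $\sum_{i\ne j}V_{ij}$, where
$$
V_{ij}:=d^{-1}b_i\,p'(Y_i)\big(1\{Y_j\le Y_i\}-G_j(Y_i)\big).
$$
Here $|V_{ij}|=O(d^{-3/2})$ and $\mathbb E(V_{ij}\mid Y_i)=0$. Hence $\tilde V_{ij}:=V_{ij}-\mathbb E(V_{ij}\mid Y_j)$ has conditional mean zero given either $Y_i$ or $Y_j$.

Expand the $2m$-th power of a coordinate of $\sum_{i\ne j}\tilde V_{ij}$. A term has mean zero unless each of its indices occurs at least twice. This leaves $O(d^{2m})$ terms, each of size $O(d^{-3m})$. Altogether, with $W_j:=\sum_{i\ne j}\mathbb E(V_{ij}\mid Y_j)$,
$$
T(p)-\mu(p)=\sum_j\xi_j+\mathrm{Rem},\qquad\xi_j:=b_j\big(p(Y_j)-\mathbb Ep(Y_j)\big)+W_j,
$$
where $\mathbb E|\mathrm{Rem}|^{2m}=O(d^{-m})$ for every $m$. Since $L=O(\log d)$,
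$$
L^{-1}\log\mathbb P\{|\mathrm{Rem}|>1\}\to-\infty . \tag{6.9}
$$
The $\xi_j$ are independent, centered and bounded by $O(d^{-1/2})$. So (a) follows from Hoeffding's inequality and (6.9).

Now let $\omega\to0$, and put $A:=d^{-1/2}\sum_ib_iG_i$. This function vanishes at $0$ and $1$. It has a bounded Lipschitz constant, because the $G_i$ are non-decreasing with average $H$. Since $\sum_ib_i=0$, we also have $\int_0^1|A|=O(\omega)$. Hence $\sup|A|\to0$. Moreover,
$$
W_j=d^{-1/2}\int_0^1p'(x)\big(1\{Y_j\le x\}-G_j(x)\big)\,dA(x)+O(d^{-3/2}).
$$
The integrand has uniformly bounded variation, so integration by parts gives $W_j=o(d^{-1/2})$ uniformly.

For any polynomial $F$,
$$
\Big|\int F\,dG_j-\int_0^1F\Big|\le\sup_{[0,1]}|F'|\int_0^1|G_j-H| .
$$
Applying this to the entries of $p$ and $pp^\top$, we find that $\sum_j\operatorname{Cov}(\xi_j)$ tends to the identity matrix. Since $\ell=o(d^{1/2})$, expanding the exponential gives
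$$
\ell^{-2}\log\mathbb E\exp\Big(\ell\,\lambda^\top\sum_j\xi_j\Big)\to|\lambda|^2/2\quad\text{for every vector }\lambda .
$$
By the Gärtner–Ellis theorem, this limit implies the large deviation principle for $\ell^{-1}\sum_j\xi_j$ with speed $\ell^2=2L$ and rate function $|\cdot|^2/2$. By (6.9), the sequence $Z+z_n-z$ is exponentially equivalent to $\ell^{-1}\sum_j\xi_j$, so it satisfies the same principle; see Dembo and Zeitouni (1998, Theorems 2.3.6 and 4.2.13). This is (b). $\square$

**Proof of Proposition 5.5.** (a) Let $m_i:=\int q(H)\,dG_i$ and $c_o:=\min_{[0,1]}q'>0$. For $i<j$, integration by parts gives
$$
m_i-m_j=\int(G_j-G_i)\,q'(H)\,dH\ge c_o\int|G_i-G_j|\,dH .
$$
Since $\sum_ib_i=0$,
$$
-\mu(q)=\frac1d\sum_{i<j}(b_j-b_i)(m_i-m_j)\ge0 .
$$
Fix $\epsilon\in(0,1)$. As $\beta$ is continuous and strictly increasing, there is a constant $c_\epsilon>0$ such that $b_j-b_i\ge c_\epsilon d^{-1/2}$ whenever $j-i\ge\epsilon d$. There are at most $\epsilon d^2$ other pairs $i<j$. Consequently,
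$$
-\mu(q)\ge c_oc_\epsilon d^{1/2}(\omega/2-\epsilon).
$$
If $\mu(q)=o(d^{1/2})$, then $\limsup\omega\le2\epsilon$ for every $\epsilon$.

(b) The bound on $\omega$ is immediate. Adding a constant to all $f_i$ changes neither $\mu(p)$ nor $\sum_ib_if_i$, so we may assume that $|f_i|\le\Delta$. Then $|H(y+u)-G(y)|\le2\Delta\sup g$ for all $y$ and $|u|\le\Delta$.

Let $m(z):=\int p(H(y))g(y-z)\,dy$. Since $g'=-\psi g$ is integrable, Fubini's theorem gives, for $|z|\le\Delta$,
$$
m(z)-m(0)=\int_0^z\int p\big(H(y+u)\big)\psi(y)g(y)\,dy\,du=z\Lambda(p)+O(\Delta^2).
$$
The claim follows from $\mu(p)=\sum_ib_i\big(m(f_i)-m(0)\big)$ and $\sum_i|b_i|=O(d^{1/2})$. $\square$
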